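# When Proof Irrelevant Pairs Make All Proofs Equal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hondet and Blanqui encode predicate subtyping in the λΠ-calculus modulo theory with pairs whose proof component is ignored by conversion. They give the second projection no computation rule, so that irrelevance does not spread to all proofs. We determine how far this encoding can be extended with datatypes before irrelevance spreads anyway.

We consider first-order datatypes in the sort of propositions, each with at least one non-recursive constructor, an iterator and a non-computing induction axiom. If each datatype is logically equivalent to a conjunction of some of its parameters, as Booleans, natural numbers, lists and products are, then two distinct proofs of a proposition can be assumed consistently. Otherwise, any two proofs of a proposition are provably Leibniz equal. This happens for the sum X + Y, and also for a dependent conjunction with two projections. The derivation uses neither excluded middle nor extensionality. Throughout, proofs may not mention the protected symbol of the encoding.

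## 1 Introduction

A logical framework lets the features of several proof assistants live in one theory. This raises a question that does not arise for a single assistant: whether a feature changes the meaning of the others.

Predicate subtyping is such a feature. In the encoding of PVS-Cert by Hondet and Blanqui [9], an element of a subtype is a pair of a value and a proof, and pairs that differ only by their proofs are convertible. If the second projection returned the proof stored in a pair, all proofs would be convertible. That projection is therefore left without a rule.

Keeping irrelevance inside pairs matters for interoperability. In the theory U of Blanqui et al. [2], the same symbol Prop stands for the propositions of PVS and for the impredicative sort of the Calculus of Constructions. The latter also holds datatypes, whose elements must not be identified.

We show that the precaution succeeds for the encoding itself, and we find exactly which first-order datatypes defeat it. Call a constructor a *leaf* if it has no recursive argument, and call the set of parameters it uses its *support*. Add to Prop datatypes that each have a leaf, an iterator and a non-computing induction axiom. There are two cases (Theorem 12).

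- If each datatype has a leaf whose support is contained in those of its other leaves, the existence of two distinct proofs is consistent. This remains true with the Calculus of Constructions added.
- Otherwise, there is a closed proof that any two proofs of a proposition are Leibniz equal.

Thus 1 + X + Y is harmless and X + Y is not. The collapse also occurs if the four symbols of predicate subtyping are copied to the sort Prop. It concerns provable equality, so it contradicts nothing in [9]. It does make these extensions inconsistent with any development that assumes 0 ≠ 1 for data in Prop.

**Related work.** Coquand [5] derived proof irrelevance in an impredicative sort from excluded middle with a strong disjunction, and Barbanera and Berardi [1] from excluded middle and choice. Geuvers [6] obtained such results by applying Hurkens's paradox [10] to a retraction of the sort into one of its own types. Spiwack [15] gave variants for restricted classes of propositions. Our last step is this known argument. What is new is the construction of the retraction.

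Irrelevant pairs provide a weakly constant endomap on every proposition. Kraus, Escardó, Coquand and Altenkirch [12] showed that such maps on all types make equality decidable, and Werner [18] reached the same conclusion from choice and proof irrelevance. A Coq file on Kirst's web page [19] derives proof irrelevance from decidable equality of propositions. In the Calculus of Inductive Constructions these arguments can be combined, and this is the closest route we know to Corollary 6. It relies on an identity type between propositions with dependent elimination, which neither the encoding nor λP2 provides. Our proof uses no equality of propositions.

Booij et al. [4] inspect a polymorphic endomap at a sum with one unknown summand, assuming that the map is natural under equivalence. We use two such tests and need no naturality.

For the consistency half, we adapt Geuvers's models in which every non-empty type contains some fixed constants [7, 8]. In our model the distinguished element depends on the type, which allows induction axioms to hold. Combining default elements with a validity predicate comes from modified realisability and from the exceptional translation of Pédrot and Tabareau [14]. We know of no earlier classification of the datatypes compatible with irrelevant pairs.

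**Outline.** Section 2 presents the encoding and its extensions. Section 3 derives the collapse. Section 4 builds the model, and Section 5 states the classification. Termination and completeness of the encoding, left open in [9], are not used.

## 2 The Encoding of PVS-Cert and Its Extensions

### 2.1 The Encoding

We use the λΠ-calculus modulo rewriting with the typing rules of [2, Figure 1]. These are the rules of the λΠ-calculus, with sorts TYPE and KIND and with curried constants. The conversion ≡ is generated on untyped terms by β and the rewrite rules. The theory H of Figure 1 is the encoding of [9].

```
Type, Prop : TYPE        prop : Type
El : Type → TYPE         Prf  : Prop → TYPE
all   : Πt:Type. (El t → Prop) → Prop
imp   : Πp:Prop. (Prf p → Prop) → Prop
arr   : Πt:Type. (El t → Type) → Type
psub  : Πt:Type. (El t → Prop) → Type
pair  : Πt p. Πm:El t. Prf (p m) → El (psub t p)
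pair† : Πt p. El t → El (psub t p)
fst   : Πt p. El (psub t p) → El t
snd   : Πt p. Πm:El (psub t p). Prf (p (fst t p m))

El prop                  ↪ Prop
Prf (all t p)            ↪ Πx:El t. Prf (p x)
Prf (imp p q)            ↪ Πx:Prf p. Prf (q x)
El (arr t u)             ↪ Πx:El t. El (u x)
pair t p m h             ↪ pair† t p m
fst t p (pair† t′ p′ m)  ↪ m
```
**Figure 1.** The theory H.

We omit the constants Kind and type of [9]. They occur in no rule, and replacing them by Type and prop preserves derivations.

The symbol pair† is *protected*: users may not write it. A term is *public* if pair† does not occur in it. A proposition A, that is, a term of type Prop, is *provable* if some public term has type Prf A. The types that occur in its typing derivation may contain pair†.

**Notations.** When A is a proposition, x : A abbreviates x : Prf A. We write

- (x : A) ⇒ B for imp A (λx:Prf A. B), and A ⇒ B if x is not free in B;
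- ∀X. B for all prop (λX:Prop. B).

By the rules of H, these connectives are introduced by abstraction and eliminated by application. The connectives ⊤, ⊥, ∧, ∨, ⇔ and ∃X have their usual second-order definitions. In particular, ⊥ is ∀X. X, and ∨ has only its non-dependent elimination.

**Definition 1 (Collapse).** Consider the contexts

```
Δ  := P : Prop, a : Prf P, b : Prf P, Q : Prf P → Prop, ha : Prf (Q a)
Δ′ := Δ, hb : Prf (Q b ⇒ ⊥)
```

An extension of H *collapses* if Q b is provable in Δ. It *admits relevant proofs* if ⊥ is not provable in Δ′.

These properties exclude each other. Abstracting over Δ turns a collapse into a closed public proof that any two proofs of a proposition are Leibniz equal.

### 2.2 Extensions

**The Calculus of Constructions.** The one product that H lacks is added, as in [2], by

```
π : Πp:Prop. (Prf p → Type) → Type      El (π p u) ↪ Πx:Prf p. El (u x)
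```

**Dependent conjunction.** Replacing Type and El by Prop and Prf in the types of psub, pair, fst and snd gives the following constants. We add no rule for them.

```
and   : Πp:Prop. (Prf p → Prop) → Prop
conj  : Πp q. Πh:Prf p. Prf (q h) → Prf (and p q)
left  : Πp q. Prf (and p q) → Prf p
right : Πp q. Πz:Prf (and p q). Prf (q (left p q z))
```

**Datatypes.** A *datatype* D has parameters X̄ = X₁, …, Xₙ of type Prop and constructors k₁, …, kₘ. The constructor kᵢ takes a list x̄ of arguments, each of some type Prf Xⱼ, followed by rᵢ recursive arguments z̄. Its *support* Sᵢ is the set of these indices j. It is a *leaf* if rᵢ = 0. We require D to have a leaf.

Writing r for rᵢ, put

```
Fᵢ(Z) := Πx̄. Prf Z → … → Prf Z → Prf Z         (r arguments of type Prf Z)
Gᵢ(C) := Πx̄ z̄. Prf (C z₁) → … → Prf (C zᵣ) → Prf (C (kᵢ X̄ x̄ z̄))
```

Adding D means adding the constants and rules of Figure 2.

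```
D   : Prop → … → Prop → Prop                    (n arguments)
kᵢ  : ΠX̄. Fᵢ(D X̄)
it  : ΠX̄. ΠZ:Prop. F₁(Z) → … → Fₘ(Z) → Prf (D X̄) → Prf Z
ind : ΠX̄. ΠC:Prf (D X̄) → Prop. G₁(C) → … → Gₘ(C) → Πz. Prf (C z)

it X̄ Z f̄ (kᵢ Ȳ x̄ z̄) ↪ fᵢ x̄ (it X̄ Z f̄ z₁) … (it X̄ Z f̄ zᵣ)
```
**Figure 2.** A datatype with its iterator and induction axiom.

A datatype is *conjunctive* if the support of some leaf is contained in the support of every leaf. The name is explained by the fact that D X̄ is logically equivalent to the disjunction, over its leaves, of the conjunctions of their supports. This formula is equivalent to a single conjunction of parameters, possibly empty, exactly when D is conjunctive.

In all these extensions, the rules together with β are left-linear and non-overlapping. Reduction is therefore confluent on untyped terms [11].

### 2.3 Examples of Datatypes

| Datatype | Supports of the leaves | Conjunctive |
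|---|---|---|
| Booleans, natural numbers, lists | ∅ | yes |
| Non-empty lists over X₁ | {1} | yes |
| X₁ × X₂ | {1,2} | yes |
| X₁ + X₁ × X₂ | {1}, {1,2} | yes |
| 1 + X₁ + X₂ | ∅, {1}, {2} | yes |
| X₁ + X₂ | {1}, {2} | no |
| X₁ × X₂ + X₁ × X₃ | {1,2}, {1,3} | no |

## 3 From Irrelevant Pairs to Irrelevant Proofs

In this section we work in the context Δ and write E for the goal Q b. As in Friedman's translation, E plays the part of falsity. All the terms we build are public.

Predicate subtyping is used only through the term

```
c := λS:Prop. λx:Prf S. snd prop (λ_. S) (pair prop (λ_. S) ⊤ x)
```

It proves ∀S. S ⇒ S. Since the rule for pair erases x, we have

> c S x ≡ c S y for all x, y : S.  (1)

### 3.1 Tagged Disjunctions

For propositions X, Y and a proof o : P, let

> R(X, Y, o) := (Q o ∨ Y) ∧ (Q o ⇒ X ∨ E).

Using ha and the definition of E, we can prove

> X ⇒ R(X, Y, a)  and  Y ⇒ R(X, Y, b).  (2)

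**Definition 2 (Tagged disjunction).** A *tagged disjunction* consists of the following public terms in the context Δ, X : Prop, Y : Prop.

```
X ⊕ Y    : Prop
inl[X,Y] : X ⇒ X ⊕ Y
inr[X,Y] : Y ⇒ X ⊕ Y
tag[X,Y] : X ⊕ Y ⇒ P
ok[X,Y]  : (z : X ⊕ Y) ⇒ R(X, Y, tag[X,Y] z)
```

No equation is required. Instances at other propositions are obtained by substitution.

**Lemma 3 (Existence).** An extension of H has a tagged disjunction if it contains the dependent conjunction or a datatype that is not conjunctive.

*Proof.* We treat the two cases separately.

**Dependent conjunction.** Take X ⊕ Y := and P (λo. R(X, Y, o)). The injections are given by conj and (2), tag by left, and ok by right.

**Datatype.** Choose a leaf k whose support S is minimal among those of the leaves. As D is not conjunctive, some leaf k′ has a support S′ with S ⊈ S′. Let X ⊕ Y be D X̄, where Xⱼ is

- ⊤ if j ∈ S ∩ S′,
- Y if j ∈ S ∖ S′,
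- X if j ∉ S.

The arguments of k′ are then proofs of ⊤ or X, which gives inl. Those of k are proofs of ⊤ or Y, which gives inr.

Define tag by iteration into P, with the following value on kᵢ x̄ z̄:

- the tag of z₁ if kᵢ is not a leaf;
- a if kᵢ is a leaf and Sᵢ ⊈ S;
- b if kᵢ is a leaf and Sᵢ ⊆ S.

We obtain ok from ind. In the first case, the goal is convertible to an induction hypothesis. In the second, one of the arguments proves X, and (2) applies. In the third, Sᵢ = S by minimality. Since S ∖ S′ is not empty, one of the arguments proves Y, and (2) applies again. ∎

### 3.2 Representing Propositions by Proofs

Let V := ∀Z. P. A proof of V is a function from propositions to proofs of P, and we regard it as a test on propositions. We shall represent a proposition by its results under all tests. The main point is that a proposition with the same results as a true one is itself true, unless E holds.

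Define

```
W    := V ⇒ P
⌜Y⌝  := λf:V. f Y                                      (a proof of W)
T(w) := E ∨ ∃X. (X ∧ ((f : V) ⇒ (Q (f X) ⇔ Q (w f))))   (for w : W)
```

**Lemma 4 (Retraction).** Given a tagged disjunction, the following are provable for all Y : Prop and w : W.

1. E ⇒ T(w).
2. Y ⇒ T(⌜Y⌝).
3. T(⌜Y⌝) ⇒ Y ∨ E.

*Proof.* The first item is immediate. For the second, take X := Y.

For the third, the case where E holds is trivial. Otherwise we have a proposition X, a proof x : X and the hypothesis

> (f : V) ⇒ (Q (f X) ⇔ Q (f Y)).  (3)

Thanks to x, both X ⊕ Z and Z ⊕ X have a proof for every Z. We can therefore define two proofs of V:

```
f := λZ. tag[X,Z] (c (X ⊕ Z) (inl[X,Z] x))
g := λZ. tag[Z,X] (c (Z ⊕ X) (inr[Z,X] x))
```

At Z = X, both apply c to the same proposition X ⊕ X. Hence f X ≡ g X by (1).

By ok[X,Y] we have R(X, Y, f Y), and so Q (f Y) ∨ Y. If Y holds, we are done.

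Suppose Q (f Y). By (3) for f, we get Q (f X), which is convertible to Q (g X). By (3) for g, we get Q (g Y). Finally, ok[Y,X] gives R(Y, X, g Y), whose second component yields Y ∨ E. ∎

### 3.3 The Paradox

**Theorem 5 (Collapse).** Every extension of H with a tagged disjunction collapses. In particular, H collapses when extended with the dependent conjunction or with a datatype that is not conjunctive.

*Proof.* We run Hurkens's argument [10], in the form of [6], with W as the type of truth values. By Lemma 4, T(⌜Y⌝) ⇔ Y is provable whenever E ⇒ Y is.

Write ℘S for S ⇒ W, and define

```
U   := ∀X. (℘℘X ⇒ X) ⇒ ℘℘X
τ   := λt:℘℘U. λX. λf:℘℘X ⇒ X. λp:℘X. t (λx:U. p (f (x X f)))
σ x := x U τ          δ x := τ (σ x)          p∘δ := λx:U. p (δ x)
```

Here τ : ℘℘U ⇒ U. For x : U we have σ x : ℘℘U and δ x : U. For p : ℘U and y : U, define further

```
I(p) := (x : U) ⇒ T(σ x p) ⇒ T(p x)
J(y) := (p : ℘U) ⇒ T(σ y p) ⇒ T(p (δ y))
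Ω    := τ (λp:℘U. ⌜I(p)⌝)
d    := λy:U. ⌜J(y) ⇒ E⌝
```

By β-reduction, σ (τ t) p ≡ t (p∘δ). In particular,

> σ (δ x) p ≡ σ x (p∘δ)  and  σ Ω p ≡ ⌜I(p∘δ)⌝.  (4)

The proposition E implies I(p∘δ), by Lemma 4(1), and it implies J(y) ⇒ E. Hence

> T(σ Ω p) ⇔ I(p∘δ)  and  T(d y) ⇔ (J(y) ⇒ E).  (5)

We now prove three claims.

**I(p) implies T(p Ω), for every p.** Assume I(p). By (4), its instances at the terms δ x prove I(p∘δ). By (5), T(σ Ω p) holds. The instance of I(p) at Ω then gives T(p Ω).

**I(d) holds.** Let x : U satisfy T(σ x d). By (5), it suffices to assume J(x) and derive E. The instance of J(x) at d gives T(d (δ x)), and hence J(δ x) ⇒ E. By (4), the instances of J(x) at the terms p∘δ prove J(δ x). Thus E holds.

**J(Ω) holds.** Assume T(σ Ω p). By (5), I(p∘δ) holds. The first claim, applied to p∘δ, gives T(p (δ Ω)).

The first two claims give T(d Ω), and so J(Ω) ⇒ E by (5). The third claim then gives E. ∎

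After a collapse, the equation withheld in [9], between snd t p (pair t p m h) and h, is provable as a Leibniz equality.

The derivation forms propositions only from variables, Q, products over proofs and products over Prop. It is therefore also a derivation in second-order dependent type theory λP2, with its sort ∗ in place of Prop.

**Corollary 6.** Extend λP2 with sums having dependent elimination and its computation rules, or with Σ-types in ∗ having both projections. Assume c : ΠS:∗. S → S, together with a proof that c S x and c S y are Leibniz equal for all S, x and y. Then any two elements of any P : ∗ are provably Leibniz equal.

*Proof.* Lemma 3 applies to either extension. Equation (1) was used once, in Lemma 4, to pass from Q (f X) to Q (g X). Leibniz equality gives this step, with the predicate λz. Q (tag[X,X] z). ∎

In Coq, such a family c on Prop thus implies proof irrelevance, and such a family on impredicative Set is contradictory. Without c, sums and small Σ-types are compatible with distinct proofs, as the model of modest sets shows [16].

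## 4 A Model With Relevant Proofs

Let H⁺ be H extended with π and any set of conjunctive datatypes. We show that H⁺ admits relevant proofs.

A proposition will be interpreted by a carrier, a predicate that selects its *good* elements, and a *point* of the carrier. All terms will denote elements of carriers, and public terms will denote good ones. The projection snd returns the point. For this to be sound, the point must be good as soon as some element is. A leaf of least support provides such a point for a datatype.

### 4.1 Translation Into ECC

The target is Luo's Extended Calculus of Constructions [13]. It has an impredicative sort ∗ and cumulative universes ∗ : □₀ : □₁ : □₂ : …, with Σ-types in each □ᵢ. Its conversion ≃ is generated on untyped terms by β and the projection rules. We use Luo's theorems that reduction is confluent, preserves typing and terminates on well-typed terms.

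In ECC, let ⊤ and ∧ have their impredicative definitions, and let triv be a proof of ⊤. Define

```
𝐓 := ΣA:□₀. (A → ∗)          : □₁      with components car, good
𝐏 := ΣA:∗. (A → ∗) × A       : □₀      with components car, good, pt

adm := λp:𝐏. Πx:car p. good p x → good p (pt p)
```

We call p *admissible* when adm p holds. For s in 𝐓 or 𝐏, and u a function from car s to 𝐓 or 𝐏, put

```
Fun(s,u)  := Πx:car s. car (u x)
Pres(s,u) := λf:Fun(s,u). Πx:car s. good s x → good (u x) (f x)
```

For a datatype D and parameters X̄ in 𝐏, we use the Böhm–Berarducci encoding [3]. Let F′ᵢ(Z) be Fᵢ(Z) with Prf Xⱼ replaced by car Xⱼ and Prf Z by Z. Define

```
B_D     := ΠZ:∗. F′₁(Z) → … → F′ₘ(Z) → Z
κᵢ x̄ z̄  := λZ f̄. fᵢ x̄ (z₁ Z f̄) … (zᵣ Z f̄)
```

Say that φ : B_D → ∗ is *closed* if, for each i, φ (κᵢ x̄ z̄) holds whenever the x̄ are good and the z̄ satisfy φ. Let Gen_D z state that every closed φ holds at z. Then Gen_D is closed and supports induction. In such an induction the recursive arguments may also be assumed to satisfy Gen_D, by taking its conjunction with φ.

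Fix a leaf of D with least support. Let ω_D be the corresponding κᵢ applied to the points pt Xⱼ.

**Definition 7 (Translation).** The term |M| is obtained from M by replacing TYPE by □₁, KIND by □₂, and each constant by the closed term of Figure 3. Arguments shown on the left are λ-abstracted, with the translations of their declared types.

```
|Type| = 𝐓          |Prop| = 𝐏          |prop| = ⟨𝐏, adm⟩
|El| t = car t      |Prf| p = car p

|arr| s u, |π| s u    = ⟨Fun(s,u), Pres(s,u)⟩
|all| s u, |imp| s u  = ⟨Fun(s,u), Pres(s,u), λx. pt (u x)⟩

|psub| t p = ⟨car t, λx. good t x ∧ good (p x) (pt (p x))⟩
|pair| t p m h = m        |pair†| t p m = m
|fst| t p m    = m        |snd| t p m   = pt (p m)

|D| X̄ = ⟨B_D, Gen_D, ω_D⟩        |kᵢ| X̄ = κᵢ
|it| X̄ Z f̄ z = z (car Z) f̄       |ind| X̄ C f̄ z = pt (C z)
```
**Figure 3.** Translation of the constants of H⁺.

To define goodness at every type of the framework, we distinguish three classes of untyped terms. Below, e ranges over the constants other than Type, Prop, El and Prf.

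```
objects   M ::= x | e | M M | λx:A. M
families  A ::= Type | Prop | El | Prf | A M | λx:A. A | Πx:A. A
kinds     K ::= TYPE | Πx:A. K
```

A context is *plain* if all its declared types are families. Each family A has a *predicate* A°:

```
Type° = λt:𝐓. ⊤        El°  = λt:𝐓. good t
Prop° = adm            Prf° = λp:𝐏. good p

(A M)°      = A° |M|
(λx:A. B)°  = λx:|A|. B°
(Πx:A. B)°  = λf:|Πx:A. B|. Πx:|A|. A° x → B° (f x)
```

For a plain context Γ, the context Γ° is |Γ| with a hypothesis of type A° x added for each declaration x : A.

### 4.2 Correctness of the Translation

**Lemma 8 (Stratification).** If Γ is plain and Γ ⊢ M : A in H⁺, then M is an object and A a family, or M is a family and A a kind, or M is a kind and A is KIND.

*Proof.* The three classes and {KIND} are disjoint. Each is closed under substitution of objects for variables and under reduction. By confluence, terms of different classes are not convertible.

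The claim follows by induction on the derivation. In the product and abstraction rules, the domain has type TYPE, so it is a family and the extended context is plain. In the application rule, the domain of the product is a family, so the argument is an object. The conversion rule preserves the class of the type by the preceding paragraph. The other rules are immediate. ∎

**Lemma 9 (Preservation of conversion and typing).**

1. If M ≡ N, then |M| ≃ |N|.
2. If A and B are families and A ≡ B, then A° ≃ B°.
3. If Γ ⊢ M : A, then |Γ| ⊢ |M| : |A| in ECC.
4. If Γ is plain and Γ ⊢ A : Πx̄:B̄. TYPE, then |Γ| ⊢ A° : Πx̄:|B̄|. |A| x̄ → ∗.

*Proof.*

1. The translation commutes with substitution, so it preserves β-steps. For each rewrite rule, the translations of the two sides have a common reduct. It is 𝐏 for El prop, and Fun(s,u) for the four product rules with arguments s, u. It is m for pair and fst. For the iterator it is fᵢ x̄ (z₁ (car Z) f̄) … (zᵣ (car Z) f̄), whatever the Ȳ are.

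2. By confluence and closure of families under reduction, it suffices to treat one step A ↪ B, by induction on A. For an object M we have (A{x ↦ M})° = A°{x ↦ |M|}, which handles a β-step at the root. For a rewrite step at the root, both sides reduce to adm or to Pres(s,u). Steps below the root follow from the induction hypothesis and item 1.

3. By inspection, each term of Figure 3 has the translation of its declared type. For all, the carrier lies in ∗ by impredicativity. For pair, pair†, fst and snd, we use car (|psub| t p) ≃ car t and |fst| t p m ≃ m. The claim then follows by induction on the derivation, using cumulativity for products and item 1 for conversion.

4. We use induction on the derivation and Lemma 8. The cases of constants, abstraction and application are direct from the definition and item 3. For a product, the body of the predicate lies in ∗ by impredicativity. For conversion, confluence shows that convertible kinds have the same number of products, with convertible domains, and item 1 applies. ∎

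**Lemma 10 (Public terms are good).** Let Γ be plain and Γ ⊢ M : A in H⁺, where M is a public object. Then A° |M| is inhabited in Γ°.

*Proof.* We first treat the constants. For each, we must show that it sends good arguments to a good result. Goodness at the type Prop is admissibility.

**prop, arr, π, psub.** The result has type Type, whose predicate is trivial.

**all, imp.** We may assume that u x is admissible for every good x. Suppose that some f satisfies Pres(s,u). For every good x, the element f x is good in u x, and hence so is pt (u x). Thus λx. pt (u x) satisfies Pres(s,u), and the result is admissible.

**pair.** Since m is good, p m is admissible. Since h is good in p m, so is pt (p m). Hence m is good in |psub| t p.

**fst, snd.** The two goals are the two conjuncts of the hypothesis that m is good in |psub| t p.

**D.** Let S be the least support of a leaf, and suppose Gen_D z. We show by induction on Gen_D that pt Xⱼ is good for all j ∈ S. A leaf has a good argument in Xⱼ for each j ∈ S, because its support contains S. Admissibility of Xⱼ then gives the claim. Any other constructor has a recursive argument, whose induction hypothesis is the claim. As Gen_D is closed, Gen_D ω_D follows. So |D| X̄ is admissible.

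**kᵢ.** This is the fact that Gen_D is closed.

**it.** When the f̄ are good, the predicate λz. good Z (z (car Z) f̄) is closed. It therefore holds at every good z.

**ind.** We show by induction on Gen_D that pt (C z) is good in C z. Let z be κᵢ x̄ z̄ with good arguments. By the induction hypotheses and the goodness of fᵢ, the element fᵢ x̄ z̄ (pt (C z₁)) … (pt (C zᵣ)) is good in C z. Since z and C are good, C z is admissible. Hence its point is good.

We now proceed by induction on the typing derivation. Only five rules can type an object.

**var.** The required hypothesis belongs to Γ°.

**const.** The constant is not pair†, so it was treated above.

**abs.** The body N of λx:A. N is a public object, of some type B. The induction hypothesis gives an inhabitant of B° |N| in Γ°, x : |A|, x′ : A° x. Abstracting over x and x′ gives the result, up to β.

**app.** Let N : Πx:A. B be applied to N′ : A. Both are public objects. Applying the induction hypothesis for N to |N′| and to the induction hypothesis for N′ gives an inhabitant of B°{x ↦ |N′|} (|N| |N′|). This type is (B{x ↦ N′})° |N N′|.

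**conv.** The two types are families by Lemma 8. Their predicates are convertible by Lemma 9(2), and the new goal is well typed by Lemma 9(3) and (4). The types need not be public. ∎

**Theorem 11 (Relevance).** H⁺ admits relevant proofs.

*Proof.* Suppose that ⊥ is provable in Δ′. Then Q b has a public proof M in Δ′. This context is plain, so by Lemmas 8 and 10 the type good (Q b) |M| is inhabited in (Δ′)°.

Consider the ECC context

```
Ξ := A : ∗, a : A, b : A, q : A → ∗, α : q a, ν : q b → ΠZ:∗. Z
```

and the substitution that keeps a and b and sets

```
P  := ⟨A, λ_. ⊤, a⟩        Q  := λz:A. ⟨⊤, λ_. q z, triv⟩
ha := triv                 hb := λ_:⊤. λp:𝐏. pt p
```

It is well typed, and the goodness hypotheses of (Δ′)° become provable in Ξ. Those of P, a and b are trivial. That of Q amounts to q z → q z. That of ha is q a. That of hb has the form ⊤ → q b → Φ, and follows from ν. Hence q b is inhabited in Ξ.

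By normalisation and preservation of typing, q b has a normal inhabitant in Ξ. Take one of least size. By confluence, it cannot be a sort, a product, a Σ-type, an abstraction or a pair. So it is a variable under applications and projections.

The variables A, a, b and q cannot give a term of type q b. Neither can α, since q a and q b are not convertible. The head is therefore ν. But the first argument of ν is a smaller normal inhabitant of q b in Ξ, a contradiction. ∎

## 5 Classification of the Extensions

**Theorem 12 (Dichotomy).** Extend H, with or without π, by any set of datatypes as in Figure 2. If all of them are conjunctive, the extension admits relevant proofs. Otherwise it collapses.

*Proof.* In the first case the extension is included in some H⁺, and Theorem 11 applies. The second case is Theorem 5. ∎

With no datatype, this shows that the encoding of [9] is consistent on public terms and does keep irrelevance from spreading to all proofs.

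The two halves also give an undefinability result. The independence of induction and choice in the pure calculi is due to Streicher [17] and Geuvers [7]. The following statement holds in the presence of Booleans, natural numbers and lists with their induction axioms.

**Corollary 13.** In H⁺, no closed public terms implement the dependent conjunction. Nor do any implement a non-conjunctive datatype, with its iterator equations holding by conversion.

*Proof.* The proof of Lemma 3 would turn such terms into a tagged disjunction in H⁺. Theorem 5 would then contradict Theorem 11. ∎

## Conclusion

Withholding the rule for the second projection confines proof irrelevance to pairs, but only up to a precise limit. Among first-order datatypes in Prop with a leaf, an iterator and a non-computing induction axiom, exactly the conjunctive ones can coexist with irrelevant pairs and distinct proofs. Any other, like the dependent conjunction, makes all proofs of a proposition provably equal. A theory that combines these pairs with proof relevant sums in an impredicative sort must therefore keep that sort apart from the propositions that define subtypes.

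**Perspectives.** Theorem 5 remains valid if the induction axiom is given computation rules, but our model does not validate those rules. Whether Theorem 11 extends to them is left open. So is the classification for indexed families and for constructors with functional arguments. Finally, the derivation of Section 3 has not been checked mechanically, and it would make a compact test case for Dedukti.
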